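# Approximating the Log-Likelihood of a Preference DAG under Independent Utilities by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DAG-based choice models, the likelihood $\lambda$ of a customer's directed acyclic graph (DAG) is the probability that random utilities respect all of its arcs. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that approximates $\log\lambda$ within $\varepsilon(n+|\log\lambda|)$. It applies to every DAG on $n$ products and to all independent utilities given as finite distributions or histograms, with no log-concavity assumption. Under the multinomial logit (MNL) model with arbitrary rational weights, the error is at most $\varepsilon n$. When $|\log\lambda|=\Omega(n)$, as in promotion DAGs with bounded promotion effects, we obtain a polynomial-time approximation scheme for the log-likelihood. Two-point utilities give such a scheme for the logarithm of the number of independent sets in any bipartite graph. The algorithm solves one linear program over fractional policies for a dynamic logit problem. The degree of its running time grows very rapidly with $1/\varepsilon$.

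*Key words:* choice models, partial orders, multinomial logit, approximate counting, linear programming

## 1. Introduction

A purchase history reveals only part of a customer's ranking of the products. Jagabathula, Mitrofanov and Vulcano (2022) record this part as a DAG $D$, fit a distribution over rankings to the DAGs of a population, and use the fit to personalize promotions. The fit depends on the probability $\lambda(D)$ that a random ranking agrees with $D$.

Computing $\lambda(D)$ is #P-hard even for uniform rankings (Brightwell and Winkler 1991). Jagabathula et al. therefore restrict attention to the MNL model. They bound $\lambda(D)$ from below by a product formula and from above by the likelihood of a subforest. They prove that the bounds meet when the weights fall very steeply along arcs, and they report average log-likelihood gaps of about 5% to 7% on grocery data.

Two questions follow. Can efficiently computable bounds achieve any prescribed gap, whatever the shape of the DAG? And is the MNL assumption needed?

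The second question reaches a known barrier. The MNL likelihood is a log-concave integral, so randomized integration methods apply to it. General independent utilities have no such structure. Already with two-point utilities, the problem includes counting independent sets in bipartite graphs, known as #BIS. We know of no polynomial-time algorithm, even a randomized one, that approximates this count within a constant factor. We show that its logarithm, and the log-likelihood in general, can nevertheless be approximated on the scale of the instance.

### 1.1. Summary of results

Write $\ell=-\log\lambda(D)$. The input formats are defined in Section 2.2.

**Theorem 1.** *Fix $\varepsilon>0$. There is a deterministic polynomial-time algorithm with the following guarantee. Given any DAG on $n$ products and any independent finite or histogram distributions with $\lambda(D)>0$, it returns $V$ such that*
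$$\log\lambda(D)-\varepsilon(n+\ell)\le V\le\log\lambda(D).$$

**Theorem 2.** *Fix $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, given any DAG on $n$ products and any positive rational MNL weights, returns $V$ such that*
$$\log\lambda(D)-\varepsilon n\le V\le\log\lambda(D).$$

Neither theorem restricts the degrees, height or width of the DAG. Each also gives a computable upper bound on $\log\lambda(D)$, namely $(V+\varepsilon n)/(1+\varepsilon)$ and $V+\varepsilon n$, respectively. Section 4 derives relative guarantees for promotion DAGs and for bipartite independent sets.

The proof starts from a decision maker who assigns values to the products one at a time, collects Gumbel rewards, and must respect the arcs. The optimal expected reward is the log-likelihood. Order constraints allow fractional policies to be rounded without loss, so this control problem is a linear program, although an exponentially large one. We show that it has a nearly optimal fractional policy in which each decision reads only a constant number of signals. A linear program of polynomial size searches over all such policies at once.

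### 1.2. Related literature

The product formula for forests is in Jagabathula and Vulcano (2018). For MNL and uniform rankings, randomized algorithms are much more accurate than our deterministic one. See Lovász and Vempala (2006) for log-concave integration, Akcay et al. (2026) for MNL weights with polynomially bounded ratios, and Wang (2026) for uniform linear extensions. For uniform rankings, Kahn and Kim (1995) give a deterministic approximation within a factor $2^{O(n)}$. Deterministic approximations within $e^{\varepsilon n}$ or better were recently found for the permanent (Dong and Jain 2026, Kudria et al. 2026).

Dyer et al. (2004) introduced #BIS as a benchmark and proved it equivalent, for approximation, to counting order ideals. Accurate algorithms exist for small degrees (Weitz 2006) and for certain expanders (Jenssen et al. 2020). Convex hierarchies approximate the log-partition function of dense models (Risteski 2016), and the Bethe approximation bounds it from below in attractive models (Ruozzi 2012). To our knowledge, no approximation scheme for the logarithm was known on all bipartite graphs. On general graphs none exists unless NP = RP (Sly and Sun 2014).

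Several of our tools are established ones:

- Lemma 1 is the dynamic logit recursion (Rust 1987), stated for partition functions by Hazan and Jaakkola (2012). Shpakova and Bach (2016) combine its one-stage relaxation with submodular minimization to obtain upper bounds.
- Threshold rounding goes back to Lovász (1983). Our nonnegativity certificates are of Sherali–Adams (1990) type.
- Polynomial decision rules appear in Bertsimas et al. (2011), and first-order methods over multistage policies in Zhang and Jaillet (2025).
- The branching and recording arguments follow Kleitman and Winston (1982).
- The gap coordinates are those of Stanley (1986). The concave program in the MNL proof is a weighted form of the one used by Kahn and Kim.

Our contribution is the approximation guarantee for the policy program, Proposition 2, together with the structural results in Propositions 3 and 4.

## 2. Choice model description

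### 2.1. Modeling framework

An arc $a\to b$ means that $a$ is preferred to $b$. We number the products $1,\dots,n$ so that $a<b$ on every arc. Product $a$ has a random disutility $X_a$. The disutilities are independent, and
$$\lambda(D)=\Pr(X_a<X_b\text{ for every arc }a\to b).$$
The MNL model with weights $v_a$ is the case in which $X_a$ is exponential with rate $v_a$.

### 2.2. Data model

In the *finite* format, each $X_a$ takes values in $\{1,\dots,M\}$ with listed rational probabilities. Weak inequalities are also covered, because for $a<b$ we have $X_a\le X_b$ exactly when $nX_a+a<nX_b+b$. In the *histogram* format, the densities are constant on each of $M$ common bins, whose rational probabilities are listed. MNL weights are given in binary. Running times are polynomial in the bit length of the input.

### 2.3. Cells and menus

Write $X_a=F_a^{-1}(u_a)$, where $F_a$ is the distribution function and the $u_a$ are independent and uniform on the unit interval. A *cell* of product $a$ is a half-open interval $I$ of values of $u_a$. Its length $|I|$ is its probability.

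In the finite format, let $\mathrm{hi}(I)$ be the largest value of $X_a$ on $I$, and let $\mathrm{lo}(I)$ be the smallest value minus one. Under MNL, let them be the supremum and the infimum. Both quantities are nondecreasing along disjoint cells ordered from left to right. Passing to a subcell can only raise $\mathrm{lo}$ and lower $\mathrm{hi}$.

A box $I_1\times\dots\times I_n$ is *feasible* if all its points respect $D$. Equivalently, $\mathrm{hi}(I_a)\le\mathrm{lo}(I_b)$ on every arc $a\to b$.

A *$q$-menu system* assigns each product at most $q$ disjoint cells, whose lengths are within a factor $q$ of one another. Its *mass* $Z$ is the total volume of the feasible boxes formed from these cells. Thus $Z\le\lambda(D)$.

## 3. Theoretical analysis of the policy program

This section states the intermediate results and deduces both theorems. The proofs of Lemma 1 and Propositions 1–4 are in the Appendix.

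### 3.1. The likelihood as a control problem

Suppose that product $a$ has finitely many labels $j$ with weights $p_a(j)>0$, and let $\mathcal F$ be a nonempty set of label vectors. Label $j$ earns
$$g_a(j)=\log p_a(j)+G_a(j),$$
where the $G_a(j)$ are independent Gumbel variables with mean zero and scale one. A *policy* always produces a vector $c\in\mathcal F$, and chooses $c_a$ using only the rewards of products $1,\dots,a$.

**Lemma 1.** *The maximum of $\mathbb E\sum_a g_a(c_a)$ over all policies is $\log\sum_{c\in\mathcal F}\prod_a p_a(c_a)$.*

### 3.2. A tractable lower bound

The algorithm does not know a good menu system. It is given, for each product $a$, a list $\mathcal L_a$ of candidate cells, which may overlap.

Fix integers $K$ and $k$. Divide the real line into $K$ consecutive bins of equal Gumbel probability, and let $m(i)$ be the conditional mean in bin $i$. For each $I\in\mathcal L_a$, introduce a formal variable $\omega_{a,I}\in[K]=\{1,\dots,K\}$, called a *signal*.

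A set $T$ of at most $k$ product–cell pairs is *admissible for $(a,I)$* if:

- it contains $(a,I)$;
- it involves only products $1,\dots,a$;
- any two of its cells that belong to the same product are disjoint.

For each such $T$, the decision variables are the entries of a table $z_{a,I,T}:[K]^T\to\mathbb R_+$. The function $z_{a,I}=\sum_T z_{a,I,T}$ of the signals represents the probability of choosing $I$. Let $\mathcal C_k$ be the cone of sums of nonnegative functions that each depend on at most $k$ signals. The *policy program* is

$$\max\ \sum_{a,I,T}K^{-|T|}\sum_{\omega\in[K]^T}\big(\log|I|+m(\omega_{a,I})\big)\,z_{a,I,T}(\omega)\tag{1}$$

subject to

$$\sum_{I\in\mathcal L_a}z_{a,I}\equiv1\qquad\text{for every }a,\tag{2}$$

$$\sum_{J\in\mathcal L_b:\ \mathrm{lo}(J)\ge s}z_{b,J}\;-\sum_{I\in\mathcal L_a:\ \mathrm{hi}(I)\ge s}z_{a,I}\ \in\ \mathcal C_k\tag{3}$$

for every arc $a\to b$ and every $s\in\{\mathrm{hi}(I):I\in\mathcal L_a\}$.

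To write the constraints explicitly, introduce nonnegative tables for the members of $\mathcal C_k$. Expand every table in products of indicators $\mathbf 1\{\omega_{a,I}=i\}$, with $i<K$, over distinct signals. These products are linearly independent, so it suffices to equate coefficients. For fixed $K$ and $k$, the result is a linear program of size polynomial in $\sum_a|\mathcal L_a|$, with integer constraint coefficients.

**Proposition 1.** *Every feasible solution of (1)–(3) has value at most $\log\lambda(D)$.*

**Proposition 2.** *For every $q$ and $\delta>0$, there are $K$ and $k$, depending only on $q$ and $\delta$, with the following property. If the lists contain a $q$-menu system of mass $Z>0$, then (1)–(3) has a feasible solution of value at least $\log Z-\delta n$.*

Proposition 1 holds because (3) imposes stochastic dominance, so one common threshold rounds all products consistently.

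The proof of Proposition 2 first fixes some decisions, at a small loss of mass, until each remaining decision constrains boundedly many others. It then runs projected supergradient ascent in the space of policies. A constant number of iterations gives error $\delta$ per product, and each iteration spreads dependence on the signals by one step. These operations occur only in the analysis. The algorithm does not have to find the menus or the decisions to fix.

### 3.3. Small menus capture the likelihood

**Proposition 3.** *For every $\varepsilon>0$, there is an integer $q$ such that every finite instance with $\lambda(D)>0$ has a $q$-menu system of mass*
$$Z\ge\tfrac14\,\lambda(D)\,e^{-\varepsilon(n+\ell)}.$$
*Each endpoint of a cell of product $a$ is a multiple of $1/q$ or a value of $F_a$.*

**Proposition 4.** *For every $\delta\in(0,1/2]$, there is an integer $q$ such that every MNL instance has a $q$-menu system of mass*
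$$Z\ge\tfrac12\,\lambda(D)\,e^{-2\delta n}.$$
*Each cell of product $b$ has the form $\{jh<X_b\le(j+1)h\}$, where $j$ is an integer in $[0,20n/\delta]$ and $h$ is a power of two between $\delta/(4\sum_a v_a)$ and $1/v_b$.*

In both propositions, the cells come from explicit lists of polynomial size.

### 3.4. The approximation guarantees

*Proof of Theorem 1.* We may assume that $\varepsilon\le1$ is rational. Consider a finite instance. If $n<6/\varepsilon$, enumerate its $M^n$ outcomes.

Otherwise, use the lists of Proposition 3 and the parameters of Proposition 2, both at accuracy $\varepsilon/4$. Round each $\log|I|$ and each $m(i)$ down to a rational number, with error at most $\varepsilon/8$. By (2), this lowers the objective by at most $\varepsilon n/4$. Let $V$ be the value of the resulting rational linear program. Propositions 1–3 give
$$\log\lambda(D)\ \ge\ V\ \ge\ \log\lambda(D)-\log4-\tfrac{\varepsilon}{4}(n+\ell)-\tfrac{\varepsilon}{2}n.$$
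Since $\log 4\le\varepsilon n/4$, the claim follows.

For histograms, split each bin into $\lceil4n^2/\varepsilon\rceil$ equal parts. Replace $X_a$ by the index of its part, and call the new likelihood $\lambda'$. Given the original bins, the ranking is independent of the unordered set of values, and two values share a part with probability at most $\varepsilon/8$. Hence
$$e^{-\varepsilon/4}\lambda(D)\le(1-\varepsilon/8)\lambda(D)\le\lambda'\le\lambda(D).$$
Apply the finite case at accuracy $\varepsilon/4$. ∎

*Proof of Theorem 2.* Again assume $\varepsilon\le1$. If $n<6/\varepsilon$, enumerate the rankings. Otherwise, repeat the argument for finite instances with Proposition 4, at $\delta=\varepsilon/8$, in place of Proposition 3. ∎

## 4. Applications and discussion

### 4.1. Promotion DAGs

**Corollary 1.** *Fix $\alpha,\varepsilon>0$. Consider finite, histogram or MNL instances with $\lambda(D)>0$ that contain at least $\alpha n$ node-disjoint arcs, each of which holds with probability at most $1-\alpha$. For these instances, a number $V$ with $(1+\varepsilon)\log\lambda(D)\le V\le\log\lambda(D)$ can be computed in deterministic polynomial time.*

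*Proof.* The disjoint arcs define independent events, so $\ell\ge\alpha^2n$. Apply Theorem 1 or 2 at accuracy $\varepsilon/(1+\alpha^{-2})$. ∎

In the model of Jagabathula et al. (2022), the arcs from promoted copies to regular copies form a perfect matching. Suppose that a promotion multiplies an MNL weight by at most a constant $\kappa\ge1$. Then the corollary applies with $\alpha=1/(1+\kappa)$, whatever the remaining arcs and weights.

The two theorems also extend to latent class models. Run the algorithm on each class $h$, and return $\log\sum_h\gamma_he^{V_h}$, where the $\gamma_h$ are the class probabilities. For Theorem 1, the guarantee follows from Jensen's inequality $\sum_h\gamma_h\lambda_h^{1+\varepsilon}\ge(\sum_h\gamma_h\lambda_h)^{1+\varepsilon}$.

The earlier bounds do not give such guarantees on general DAGs, even with equal weights:

- Place $r$ roots above a chain of $t=\lceil r/\log r\rceil$ products. Then $\lambda=r!/(r+t)!=e^{-O(r)}$, whereas the product formula gives $(t+1)^{-r}/t!=e^{-\Omega(r\log r)}$.
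- Let each of $r$ products be preferred to each of $r$ others. Then $\lambda=\binom{2r}{r}^{-1}=4^{-r+o(r)}$. Any subgraph with at most one parent per node has likelihood $\prod_a(1+d_a)^{-1}\ge2^{-r}$, where the $d_a$ are its out-degrees.

### 4.2. Two-point utilities

**Corollary 2.** *Fix $\alpha,\varepsilon>0$. The following can be computed in deterministic polynomial time.*

*(a) The number of order ideals of any $n$-element poset, and the number of independent sets of any $n$-vertex bipartite graph, within a factor $e^{\varepsilon n}$.*

*(b) The value $\log Z_H$ within a factor $1\pm\varepsilon$, for any bipartite graph $H$ with rational activities $\phi_a\ge\alpha$, where $Z_H=\sum_{S\text{ independent}}\prod_{a\in S}\phi_a$.*

*Proof.* Use $X_a\in\{0,1\}$ and weak inequalities. With fair coins, $2^n\lambda(D)$ counts order ideals, and $\ell\le n\log2$.

For a bipartite graph, direct all edges from left to right. Call a left vertex occupied if $X_a=1$, and a right vertex occupied if $X_a=0$. The arcs hold exactly when the occupied set is independent. Theorem 1 now gives (a).

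For (b), let vertex $a$ be occupied with probability $\phi_a/(1+\phi_a)$, and set $W=\sum_a\log(1+\phi_a)$. Then $\log Z_H=W-\ell$. Summing over the subsets of one side shows that $\log Z_H\ge W/2$. Therefore $\ell\le\log Z_H$ and $n\le2\log Z_H/\log(1+\alpha)$, and Theorem 1 applies. ∎

### 4.3. The scale of the error

Suppose that a deterministic polynomial-time algorithm achieved error $(n+\ell)^{1-c}$ on finite instances, for some $c>0$. Run it on $t$ disjoint copies of an instance and divide the answer by $t$. The error becomes $t^{-c}(n+\ell)^{1-c}$, which can be made inverse polynomial with polynomial $t$. Any power saving in Theorem 1 would therefore give a deterministic fully polynomial approximation scheme for #BIS.

## 5. Conclusions and Future Work

For the three input formats considered here, the log-likelihood of any preference DAG can be approximated to any fixed precision on the scale $n+\ell$. The property that makes this possible is the monotonicity of the constraints. The MNL assumption is needed only for our sharper bound on the scale $n$.

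**Limitations and future research.**

- **Running time.** The constants $q$, $K$ and $k$ are very large. The results establish polynomial-time computability, and we have not tested small levels of the program on data.
- **Nearly certain DAGs.** When $\ell$ is much smaller than $n$, the additive term $\varepsilon n$ dominates. We do not prove a relative guarantee in this regime.
- **Prediction and estimation.** A purchase probability is a ratio of two likelihoods, and our error is too large to control it. We also do not address maximization of the likelihood over the model parameters.

# Appendix

## A1. Preliminaries

We use two standard facts.

First, if the $G_j$ are independent mean-zero Gumbel variables and $p_j>0$, then $\max_j(\log p_j+G_j)-\log\sum_jp_j$ is again a mean-zero Gumbel variable.

Second, a nonnegative random variable $\zeta$ with a log-concave density satisfies $\operatorname{Var}\zeta\le(\mathbb E\zeta)^2$. This holds because it has an increasing failure rate (Barlow and Proschan 1975). Nonconstant linear functions of a log-concave random vector have log-concave densities.

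*Proof of Lemma 1.* Let $Z_a(c_1,\dots,c_a)$ be the sum of $\prod_{b>a}p_b(c_b)$ over all completions in $\mathcal F$. For every prefix $c_{<a}$ that can be completed, the first fact gives
$$\mathbb E\max_j\big[g_a(j)+\log Z_a(c_{<a},j)\big]=\log Z_{a-1}(c_{<a}).$$
A policy's prefix is independent of the rewards of product $a$. Hence
$$\mathbb E\big[g_a(c_a)+\log Z_a(c_{\le a})\big]\le\mathbb E\log Z_{a-1}(c_{<a}),$$
with equality if the policy chooses the maximizer. Sum over $a$, and use $Z_n=1$ on $\mathcal F$. ∎

## A2. Technical results

### A2.1. Proof of Proposition 1

For each product, cut the unit interval at all endpoints of its listed cells, and call the pieces *atoms*. Give the atoms independent rewards as in Lemma 1, with their lengths as weights.

For $I\in\mathcal L_a$, write the largest reward of an atom in $I$ as $\log|I|+G_{a,I}$. Each $G_{a,I}$ is a mean-zero Gumbel variable. Let $\omega_{a,I}$ be its bin. Signals of overlapping cells may be dependent, but (2) and (3) hold for all values of the signals. The variables $G_{b,J}$ indexed by an admissible set use disjoint sets of atoms, so they are independent. The objective (1) therefore equals
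$$\mathbb E\sum_{a,I}\big(\log|I|+G_{a,I}\big)\,z_{a,I}(\omega).\tag{4}$$

Move the mass $z_{a,I}(\omega)$ to the best atom in $I$. This defines a probability vector $\pi_a$ on the atoms of $a$, which depends only on the rewards of products $1,\dots,a$. The expected total reward of these vectors is (4).

The difference in (3) is nonnegative for every real $s$. To see this, raise $s$ to the next listed value of $\mathrm{hi}$; if there is none, the second sum is empty. Passing to atoms can only lower $\mathrm{hi}$ and raise $\mathrm{lo}$. Thus, on every arc $a\to b$,
$$\pi_a(\mathrm{hi}\ge s)\le\pi_b(\mathrm{lo}\ge s)\qquad\text{for all }s.\tag{5}$$

For $t\in(0,1]$, let $c_a(t)$ be the rightmost atom such that it and the atoms to its right have $\pi_a$-mass at least $t$. Apply (5) with $s=\mathrm{hi}(c_a(t))$. The atoms of $b$ with $\mathrm{lo}\ge s$ form a final segment of mass at least $t$, so this segment contains $c_b(t)$.

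For each fixed $t$, the rule $c(t)$ is therefore a policy that selects a feasible box of atoms. These boxes are disjoint, so Lemma 1 bounds its expected reward by $\log\lambda(D)$. When $t$ is uniform, $c_a(t)$ has law $\pi_a$ given the rewards. Averaging over $t$ shows that (4) is at most $\log\lambda(D)$. ∎

### A2.2. Proof of Proposition 2

**Step 1: Boolean variables.** List the menu of product $a$ from left to right as $I_{a,1},\dots,I_{a,q_a}$. Encode a choice $c_a$ by
$$y_{a,j}=\mathbf 1\{c_a\ge j\},\qquad 1\le j\le q_a+1,$$
so that $y_{a,1}=1$ and $y_{a,q_a+1}=0$. For an arc $a\to b$ and $j\le q_a$, let $\sigma_{ab}(j)$ be the least $j'$ with $\mathrm{lo}(I_{b,j'})\ge\mathrm{hi}(I_{a,j})$, or $q_b+1$ if there is none. The feasible boxes correspond exactly to the Boolean vectors with these boundary values that satisfy
$$y_{a,j+1}\le y_{a,j},\qquad y_{a,j}\le y_{b,\sigma_{ab}(j)}.\tag{6}$$

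Write $i$ for an index $(a,j)$, and $a(i)$ for its product. Let $\preceq$ be the partial order generated by (6), so that $i\preceq i'$ forces $y_i\le y_{i'}$. Our numbering of the products ensures that
$$i\preceq i'\quad\Longrightarrow\quad a(i)\le a(i').\tag{7}$$

**Step 2: Reduction to bounded degree.** Choose an integer $\Delta\ge1$ with $(q/\Delta)\log(e\Delta)\le\delta/3$. Whenever we fix a variable to 1, we also fix all variables above it to 1. Whenever we fix one to 0, we fix all variables below it to 0. Start with the boundary values, which are consistent because $Z>0$. At most $qn$ variables remain free. Fixing a free variable in either way never causes a conflict.

Suppose that a free variable has more than $\Delta$ free variables above it, or more than $\Delta$ below it, counting itself. Branch on its value. At least one branch fixes more than $\Delta$ variables; designate one such branch as *heavy*. Continue until no such variable remains.

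Each path in the resulting tree has at most $qn$ steps, of which at most $qn/\Delta$ are heavy. A leaf is determined by the positions of its heavy steps. The number of leaves is therefore at most
$$\sum_{j\le qn/\Delta}\binom{qn}{j}\le(1+1/\Delta)^{qn}\Delta^{qn/\Delta}\le e^{\delta n/3}.$$
The leaves partition the feasible boxes, so some leaf has mass $Z'\ge Ze^{-\delta n/3}$.

Let $U$ be the set of free indices at this leaf. Its boxes correspond to the order-preserving maps $U\to\{0,1\}$. Each index has at most $\Delta$ indices of $U$ above it and at most $\Delta$ below it.

**Step 3: Finite signals.** Choose $K$ so large that replacing a Gumbel variable by the conditional mean of its bin changes it by at most $\delta/(3q)$ in expected absolute value. From now on we use only the signals of menu cells. We take them to be independent and uniform on $[K]$.

Apply Lemma 1 to the boxes of the chosen leaf. Under the rewards
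$$r_{a,j}=\log|I_{a,j}|+m(\omega_{a,I_{a,j}}),$$
its optimal policy earns at least $\log Z'-\delta n/3$ in expectation. The total reward can be written as
$$\sum_a\sum_{j\le q_a}r_{a,j}(y_{a,j}-y_{a,j+1})=\rho(\omega)+\sum_{i\in U}\theta_i(\omega)y_i.$$
Here $\rho$ collects the terms of the fixed variables, and $\theta_{a,j}=r_{a,j}-r_{a,j-1}$. Each $\theta_i$ depends only on the signals of product $a(i)$, and
$$|\theta_i|\le B:=1+\log q+m(K)-m(1).$$

Call $y=(y_i(\omega))_{i\in U}$ *adapted* if each $y_i$ takes values in $[0,1]$ and depends only on $\omega_{\le a(i)}$, the signals of products $1,\dots,a(i)$. Let $y^\circ$ be the conditional expectation of the optimal policy given all signals. By independence across products, $y^\circ$ is adapted. It is also order-preserving, and
$$\mathbb E\Big[\rho+\sum_i\theta_iy_i^\circ\Big]\ge\log Z-\tfrac23\delta n.\tag{8}$$

**Step 4: A policy that reads few signals.** On adapted vectors, define the concave function
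$$\Phi(y)=\mathbb E\Big[\sum_i\theta_iy_i-B\sum_{i\prec i'}(y_i-y_{i'})_+\Big],$$
where all indices range over $U$. The penalty vanishes at $y^\circ$. For the inner product $\langle y,y'\rangle=\sum_i\mathbb E\,y_iy_i'$, a supergradient at $y$ is
$$d_i(y)=\mathbb E\Big[\theta_i-B\,\#\{i'\succ i:y_i>y_{i'}\}+B\,\#\{i'\prec i:y_{i'}>y_i\}\ \Big|\ \omega_{\le a(i)}\Big].$$
It satisfies $|d_i|\le B\Delta$.

Let $\tau=\lceil(3qB\Delta/\delta)^2\rceil$ and $\eta=1/(B\Delta\sqrt\tau)$. Starting from $y^0=0$, obtain $y^{t+1}$ by clipping each coordinate of $y^t+\eta d(y^t)$ to $[0,1]$. All iterates are adapted. Clipping does not increase the distance to $y^\circ$, so
$$\|y^{t+1}-y^\circ\|^2\le\|y^t-y^\circ\|^2-2\eta\big(\Phi(y^\circ)-\Phi(y^t)\big)+\eta^2B^2\Delta^2|U|.$$
Sum this inequality over $t<\tau$, and use $\|y^\circ\|^2\le|U|\le qn$. For some $t<\tau$, we obtain
$$\Phi(y^t)\ge\Phi(y^\circ)-\frac{qnB\Delta}{\sqrt\tau}\ge\Phi(y^\circ)-\frac{\delta n}{3}.\tag{9}$$

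The update of coordinate $i$ involves the signals of $a(i)$ and at most $2\Delta-1$ coordinates of the previous iterate. Conditional expectation under a product measure only integrates signals out. By induction, $y_i^t$ depends on the signals of at most $(2\Delta)^t$ products.

**Step 5: Restoring feasibility.** For $i'\in U$, set
$$\hat y_{i'}=\max\{y_i^t:i\in U,\ i\preceq i'\}.$$
This vector is order-preserving, and it is adapted by (7). Moreover,
$$0\le\hat y_{i'}-y^t_{i'}\le\sum_{i\prec i'}(y_i^t-y_{i'}^t)_+.$$
Since $|\theta_i|\le B$, it follows that $\mathbb E\sum_i\theta_i\hat y_i\ge\Phi(y^t)$. By (8) and (9), the expected total reward of $\hat y$ is at least $\log Z-\delta n$. Each coordinate of $\hat y$ depends on at most $k_0=q(2\Delta)^{\tau+1}$ signals. Extend $\hat y$ by the fixed values. It then satisfies (6).

**Step 6: A solution of the program.** Take $k=2k_0+1$. Put $z_{a,I_{a,j}}=\hat y_{a,j}-\hat y_{a,j+1}$, and give all other cells zero weight. Each $z_{a,I_{a,j}}$ is a single nonnegative table on an admissible set, and (2) holds by telescoping.

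In (3), the second sum equals $\hat y_{a,j}$, where $j$ is the first index with $\mathrm{hi}(I_{a,j})\ge s$. The first sum equals $\hat y_{b,j'}$, where $j'$ is the first index with $\mathrm{lo}(I_{b,j'})\ge s$. We use the index $q_a+1$ or $q_b+1$ when there is none. Either the second sum vanishes or $j'\le\sigma_{ab}(j)$. In both cases (6) shows that the difference is nonnegative. It depends on at most $k$ signals, so (3) holds.

The objective value is the expected total reward of $\hat y$. ∎

### A2.3. Proof of Proposition 3

Put $N=n+\ell$. Choose $\delta\in(0,1/2]$ with $13\delta+4\delta\log(1/\delta)\le\varepsilon$. Let $s_1=\lceil e^{8/\delta}\rceil$ and $q=2^{s_1+1}$. Let $\Omega\subseteq(0,1]^n$ be the set of vectors $u$ that respect $D$. It has volume $\lambda=\lambda(D)$.

**Step 1: Gaps.** Define
$$L_a(u)=F_a\big(\max_{p\to a}X_p\big),\qquad y_a=u_a-L_a(u),$$
with $L_a=0$ if $a$ has no parent. The function $L_a$ depends only on earlier coordinates, and $u\in\Omega$ exactly when all $y_a>0$. For $u\in\Omega$, the box
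$$\mathcal B(u)=\prod_a\big(L_a(u),\,F_a(X_a)\big]$$
is feasible. Indeed, throughout this box the value of product $a$ exceeds $\max_{p\to a}X_p$ and is at most $X_a$.

Integrating in the order $u_n,\dots,u_1$ gives $\int_\Omega\prod_ay_a^{-1/2}\,du\le2^n$. Let $\kappa_a=\lfloor\log_2(1/y_a)\rfloor$. The part of $\Omega$ where $\sum_a\kappa_a>4N$ then has volume at most $2^n2^{-2N}\le\lambda/2$. Call the remaining part $\Omega_0$.

**Step 2: A scale with few small gaps.** Let $n_s(u)=\#\{a:\kappa_a\ge s\}$. On $\Omega_0$ we have $\sum_{s\ge1}n_s\le4N$, while $\sum_{s\le s_1}1/s>8/\delta$. Hence, for some $s\le s_1$, the average of $n_s$ over $\Omega_0$ is at most $\delta N/(2s)$. By Markov's inequality, the subset $\Omega_1\subseteq\Omega_0$ on which
$$n_s\le r:=\delta N/s$$
has volume at least $\lambda/4$.

Divide $(0,1]$ into $Q=2^{s+1}$ equal grid cells. For $u\in\Omega_1$, let $S=\{a:\kappa_a\ge s\}$. If $a\notin S$, then $y_a>2/Q$. In that case, let $c_a$ be the grid cell immediately to the left of the one containing $u_a$. It lies in $(L_a,u_a]$. Replacing the corresponding sides of $\mathcal B(u)$ by the cells $c_a$ gives a feasible box $\mathcal B'(u)$.

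**Step 3: Records.** For each $a\in S$, select a parent $p\notin S$ with the largest $\mathrm{hi}(c_p)$, and a child $b\notin S$ with the smallest $\mathrm{lo}(c_b)$, whenever they exist. Break ties by index. The *record* of $u$ is the set of selected product–cell pairs. It has at most $2r$ elements, out of $nQ$ possible ones. The *type* of $u$ consists of $S$, the vector $(\kappa_a)_{a\in S}$ and the record.

To count types, give each pair $(S,\kappa_S)$ the weight $\delta^{2|S|}(1-\delta)^{\sum_{a\in S}\kappa_a}$. These weights sum to $(1+\delta)^n$ over all possible pairs. The number of pairs that occur is therefore at most
$$(1+\delta)^n\delta^{-2\delta N}(1-\delta)^{-4N}\le e^{(9\delta+2\delta\log(1/\delta))N}.$$
Similarly, give each record the weight $(\delta/Q)^{\text{size}}$. Since $2r\log Q\le3\delta N$, the number of records is at most
$$(1+\delta/Q)^{nQ}(Q/\delta)^{2r}\le e^{(4\delta+2\delta\log(1/\delta))N}.$$
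Some type thus occupies a set $\Omega_2\subseteq\Omega_1$ of volume at least $\lambda e^{-\varepsilon N}/4$.

**Step 4: The menus.** Let $\mathcal V$ be the set of vectors $(c_a)_{a\notin S}$ that occur in $\Omega_2$. Fix one of them. Each $u_a$ with $a\notin S$ is confined to an interval of length $1/Q$. Given the earlier coordinates, each $u_a$ with $a\in S$ is confined to an interval of length $2^{-\kappa_a-1}$. Integration in reverse order gives
$$\operatorname{vol}\Omega_2\le|\mathcal V|\,Q^{-(n-|S|)}\prod_{a\in S}2^{-\kappa_a-1}.\tag{10}$$

Choose any $u^*\in\Omega_2$. For $a\in S$, let $I_a^*$ be the corresponding side of $\mathcal B'(u^*)$. Its length exceeds $2^{-\kappa_a-1}$.

We claim that every $c\in\mathcal V$, combined with the cells $I_a^*$, gives a feasible box. Arcs within $S$ hold because $\mathcal B'(u^*)$ is feasible. Arcs outside $S$ hold because $c$ comes from a feasible box. Consider an arc $p\to a$ with $p\notin S$ and $a\in S$. The common record contains a pair $(p',c_{p'})$ with $p'\to a$ and $\mathrm{hi}(c_{p'})\ge\mathrm{hi}(c_p)$. The cell $c_{p'}$ is then also a side of $\mathcal B'(u^*)$, so $\mathrm{hi}(c_{p'})\le\mathrm{lo}(I_a^*)$. Arcs leaving $S$ are handled in the same way, using the recorded children. This proves the claim.

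Give each $a\in S$ the single cell $I_a^*$, and give every other product all $Q$ grid cells. This is a $q$-menu system with the required endpoints. By (10), its mass is at least $\operatorname{vol}\Omega_2$. ∎

### A2.4. Proof of Proposition 4

Add a dummy product $0$, with $x_0=0$ and an arc to every product. Call $x$ *consistent* if $x_a\le x_b$ on all arcs. Let $\mu$ be the law of $X$ conditioned on respecting $D$. Its density is proportional to $e^{-v\cdot x}$ on the cone of consistent vectors, so it is log-concave. By scaling, $v\cdot X$ has the Gamma distribution with shape $n$ and rate one under $\mu$.

**Step 1: A length scale for each product.** Maximize $\sum_b\log y_b-v\cdot x$ over $x$ and $y>0$, subject to $x_b-x_a\ge y_b$ on every arc. The maximum is attained because $y_b\le x_b$ and $v_b>0$. Let $(x^*,y)$ be a maximizer, with Lagrange multipliers $f_{ab}\ge0$. The optimality conditions are
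$$w_b:=1/y_b=\sum_af_{ab}=v_b+\sum_cf_{bc}.$$
They imply $v\cdot x=\sum_{a\to b}f_{ab}(x_b-x_a)$ for every $x$. Complementary slackness then gives $v\cdot x^*=n$.

For $a,b\ge1$, put $P_{ba}=f_{ab}/w_a$. This matrix is nonnegative and strictly lower triangular, and its column sums are at most one. It describes a Markov chain that moves along arcs, may stop, and visits each product at most once. Hence every entry of $\sum_{j\ge0}P^j$ is at most one.

For consistent $x$, define $\xi_b=w_bx_b$ and $\eta=(\mathrm{Id}-P)\xi$. Then
$$\eta_b=\sum_af_{ab}(x_b-x_a)\ge0,\qquad\sum_b\eta_b=v\cdot x.$$
Since $\xi=\sum_{j\ge0}P^j\eta$, we obtain
$$w_bx_b\le v\cdot x.\tag{11}$$
Taking $x_1=\dots=x_n=1$ in (11), and using $w_b\ge v_b$, shows that $1/\sum_av_a\le y_b\le1/v_b$.

**Step 2: A bounded cube carries substantial mass.** Let $x$ have law $\mu$. Set $t=\lceil2/\delta\rceil$ and $A=(P+\dots+P^t)/t$. The entries of $A$ lie in $[0,1/t]$ and sum to at most $n$. Its rows therefore satisfy $\sum_b\|A_b\|_2^2\le n/t$. The vector
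$$\zeta=(\mathrm{Id}-A)\xi=\sum_{j=0}^{t-1}(1-j/t)P^j\eta$$
is nonnegative, and $\sum_b\mathbb E\zeta_b\le tn$. By Section A1, $\operatorname{Var}\zeta_b\le(\mathbb E\zeta_b)^2$.

Let $Y=\xi+t^2g$, where $g$ is an independent standard Gaussian vector. Since $\det(\mathrm{Id}-A)=1$, the vectors $Y$ and $(\mathrm{Id}-A)Y$ have the same differential entropy. Coordinate $b$ of the latter has variance $\operatorname{Var}\zeta_b+t^4(1+\|A_b\|_2^2)$. Subadditivity of entropy and the Gaussian maximum entropy bound give the following estimate of the mutual information:
$$\mathcal I(\xi;Y)\le\frac12\sum_b\log\Big(1+\|A_b\|_2^2+\frac{(\mathbb E\zeta_b)^2}{t^4}\Big)\le\frac12\sum_b\Big(\|A_b\|_2^2+\frac{\mathbb E\zeta_b}{t^2}\Big)\le\frac nt.$$
The middle inequality uses $\log(1+\alpha+\beta^2)\le\alpha+\beta$ for $\alpha,\beta\ge0$.

Let $\Theta_b$ be the integer nearest to $t^2g_b/R$. Choose $R$, depending only on $\delta$, so large that the Shannon entropy of $\Theta_b$ is at most $\delta/2$. Then $\mathcal I(\xi;Y,\Theta)\le\delta n$.

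Given $(Y,\Theta)$, the vector $\xi$ lies in the cube of side $R$ centered at $Y-R\Theta$. Mutual information is the average relative entropy of the conditional law with respect to the unconditional one. A law supported on a set $C$ has relative entropy at least $-\log\mu(\xi\in C)$. Consequently, some cube $C$ of side $R$ satisfies
$$\mu(\xi\in C)\ge e^{-\delta n}.$$

The Gamma law gives $\mu(v\cdot x>4n)\le2^ne^{-2n}\le e^{-\delta n}/2$. Hence the set $\mathcal A$ of consistent vectors with $\xi\in C$ and $v\cdot x\le4n$ has unconditional probability at least $\lambda(D)e^{-\delta n}/2$.

**Step 3: The menus.** Let $\mathcal A'=\mathcal A+\delta x^*$. Since $v\cdot x^*=n$, its unconditional probability is at least $\lambda(D)e^{-2\delta n}/2$. Every $x'\in\mathcal A'$ satisfies $x_b'-x_a'\ge\delta y_b$ on all arcs, including the dummy arcs. By (11), it also satisfies $x_b'\le5ny_b$.

Let $h_b$ be the power of two in $(\delta y_b/4,\delta y_b/2]$. If $x_b'\in(jh_b,(j+1)h_b]$, assign to product $b$ the preceding interval $((j-1)h_b,jh_b]$. Its right endpoint is below $x_b'$. Its left endpoint is at least $x_b'-\delta y_b$, and hence at least $x_a'$ for every parent $a$, including the dummy. The assigned box is therefore feasible.

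Distinct grid boxes are assigned distinct boxes. Exponential densities are decreasing, so this assignment does not lower probabilities. The assigned boxes thus have total probability at least that of $\mathcal A'$.

Let the menu of $b$ consist of all intervals assigned to it. On $\mathcal A'$, the coordinate $x_b'$ lies in an interval of length $Ry_b$, so the menu has at most $4R/\delta+2$ cells. Their left endpoints differ by at most $(R+1)y_b$. Since $v_by_b\le1$, their probabilities differ by a factor of at most $e^{R+1}$. Their indices are at most $5ny_b/h_b\le20n/\delta$, and $h_b$ lies in the stated range by Step 1. The proposition follows with $q=\lceil\max\{4R/\delta+2,\,e^{R+1}\}\rceil$. ∎
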